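# CONTEXT REWRITING DOUBLES THE MEMORY SCALING EXPONENT FOR PROBABILISTIC CONTEXT-FREE GRAMMARS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Context rewriting replaces completed text with a smaller memory. Whether it can make the cache sublinear without harming prediction has been open. We answer this question for text from a fixed probabilistic context-free grammar, however ambiguous. With $M$ cache bits and $r$ levels of rewriting, every such grammar can be predicted with excess log loss $\tilde O(M^{-(1-2^{-r-1})})$ per token. The exponent is $1/2$ for raw tokens, $3/4$ for one rewrite per chunk, and $1$ after $O(\log\log M)$ levels. All these exponents are optimal for every *informative* grammar, in which the two sides of a deeply nested phrase share information at a positive rate. For those grammars, $\tilde O(\sqrt N)$ bits and $\tilde O(N)$ total time match the full-context Bayes predictor on $N$ tokens, up to any inverse-polynomial total loss. The key step shows that all plausible parses of a text agree on which parts are finished, up to polylogarithmic depth.

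## 1 INTRODUCTION

Full attention keeps a state for every token, so its cache grows linearly and its work quadratically. The Predictive Abstraction Transformer (PAT; Anonymous, 2027) rewrites each completed chunk into fewer states. Its authors motivate this with probabilistic grammars, where later words resolve competing parses and make stored distinctions obsolete. They prove that removing such distinctions can strictly lower loss, and they shrink the cache by a constant factor. They leave open whether rewriting can slow cache growth enough for subquadratic attention at undiminished quality.

Consider the brackets `( [ ] ( ) [`. Only the unmatched `( [` matters for the continuation, and a random bracket text of length $N$ has about $\sqrt N$ unmatched symbols. Now let each symbol be a possible typo. The text has exponentially many parses, and almost any earlier position may still be open. The true stack remains short, but prediction needs the posterior distribution over stacks. The problem is to compress that posterior online.

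**Our first contribution is the optimal memory–loss law for context-free text.** Each level of rewriting halves the gap between the scaling exponent and $1$. The upper bound holds for every grammar. The lower bound holds for every informative grammar, against writers and readers of unlimited computational power (Theorem 1).

**Our second contribution is full-context quality from a square-root cache.** For informative grammars, threshold pruning attains total excess loss $N^{-a}$ with $\tilde O(\sqrt N)$ bits and near-linear time (Theorem 2). Without informativeness, this accuracy can require linear memory (Proposition 3).

**Our third contribution is the reason compression is possible.** Strong dependence between two passages certifies that a phrase enclosing the text between them has ended. The dependence that makes distant context useful therefore also identifies the context that can be discarded (Theorem B.3).

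## 2 RELATED WORK

**Memory and predictive information.** Sharan et al. (2018) show that a window of length $K$ has excess loss at most $I/K$, where $I$ is the information between past and future. They stress that $I$ does not bound the memory needed for optimal prediction. Hahn et al. (2021) and Chen et al. (2025) use information to give necessary memory sizes. Our lower bounds follow that reasoning. Our upper bounds attain them for informative grammars.

**Memory for hierarchical languages.** Hewitt et al. (2020) determine the memory needed to generate bounded-depth brackets, whose parse is visible. Gaitonde et al. (2026) sample a broadcast process on a fixed tree with logarithmic memory. Here the tree is random, hidden and unbounded, and the predictor must follow a text it did not generate.

**Prefix probabilities.** Exact chart algorithms use cubic time and a quadratic chart (Stolcke, 1995; Nowak and Cotterell, 2023). Prefix parsing reduces to ordinary parsing (Pasti et al., 2026). Worst-case recognition takes matrix-multiplication time, which is conditionally optimal (Valiant, 1975; Abboud et al., 2015). We know of no earlier near-linear-time, sublinear-space guarantee at vanishing total loss for a comparable class of ambiguous grammars.

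**Borrowed tools.** Our predictor combines a graph-structured stack (Lang, 1974; Tomita, 1988), beam pruning (Roark, 2001) and generational collection (Lieberman and Hewitt, 1983). The new part is its analysis. That analysis uses spine decompositions (Lyons et al., 1995), trees seen from a typical node (Aldous, 1991) and information-density tests (Feinstein, 1954).

## 3 THEORETICAL ANALYSIS OF CACHE GROWTH

**Source.** Fix a grammar whose trees are almost surely finite and whose labels are reachable from the start label. Its rules have the forms
$$A\to x,\qquad A\to xB,\qquad A\to xBB',$$
where $x$ is a token in a finite alphabet $\Sigma$ with $|\Sigma|\ge2$. This loses no generality. Every terminating probabilistic context-free grammar that can produce a nonempty word has a Greibach form with the same conditional law on nonempty words (Abney et al., 1999). Grouping consecutive labels then leaves at most two children.

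The text $X_1X_2\cdots$ concatenates independent trees, each read in preorder. Node $t$ emits $X_t$, has label $A_t$, and has a subtree occupying the *span* $[t,e(t)]$. Let $P$ be the law of the text. A predictor with law $Q$ has total excess loss
$$R_N=\mathbb E\log\frac{P(X_{1:N})}{Q(X_{1:N})}.$$
This compares it with the Bayes predictor, which no full-attention model can beat.

**Caches.** Predictors know the grammar, $N$ and the current position. A *recurrent cache* has $M$ bits, updated arbitrarily after each token. An *$r$-level cache* is restricted as follows.

- It has nested blocks of lengths $1=K_0\mid K_1\mid\cdots\mid K_{r+1}$, with a known, uniformly random offset.
- A level-0 memory is one token, of $m_0=\lceil\log_2|\Sigma|\rceil$ bits.
- When a level-$j$ block ends, its level-$(j-1)$ memories are replaced by $m_j$ bits computed from the whole cache. Lower levels are written first.
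- The last level is the context, after which the cache is emptied: $m_{r+1}=0$.

Its size is $\sum_{j=0}^r m_jK_{j+1}/K_j$. Predictions are arbitrary functions of the cache. Thus $r=0$ is ideal full attention on contexts of length $K_1$, and $r=1$ is PAT's write-once schedule without its sliding window.

Let $\varepsilon_r(M)=\limsup_N\inf R_N/N$, where the infimum is over caches of size at most $M$ with at most $r$ levels. Define $\varepsilon_{\rm rec}(M)$ likewise for recurrent caches.

**Informative grammars.** Let $\Phi(A,B)$ be the expected number of $B$-children of an $A$-node. A strongly connected component of labels is *critical* if its block of $\Phi$ has spectral radius $1$. These components produce heavy-tailed spans. Without them, span lengths have exponential tails.

A *loop* at a label $A$ is a downward path from $A$ to its next occurrence, together with all side trees. The final $A$ is an unexpanded hole. If $A$ lies in a critical component, products of rule probabilities define a probability law on loops (Appendix A). Nest $h$ independent loops, and let $U_h,V_h$ be the words before and after the hole. Put
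$$J_A(h)=I(U_h;V_h),\qquad \kappa_A=\lim_h J_A(h)/h .$$
A critical component is *informative* if one of its labels has $\kappa_A>0$. A grammar is *informative* if it has critical components and all of them are informative. Typed brackets with a small typo rate are an example (Example A.3).

### 3.1 Each level of rewriting halves the gap to the optimal exponent

Write $\beta_r=1-2^{-r-1}$.

**Theorem 1 (Memory–loss law).** For every grammar there are constants $c,C>0$ such that the following hold for all large $M$ and all $r\ge0$.

**(a)** $\varepsilon_r(M)\le M^{-\beta_r}\log^C M$. In particular, $r=\lceil\log_2\log_2M\rceil$ gives loss $\tilde O(1/M)$.

**(b)** If the grammar is informative, then $\varepsilon_r(M)\ge cM^{-\beta_r}$ and $\varepsilon_{\rm rec}(M)\ge c/M$.

The proofs are in Appendices D and E. They also show that one level with a fixed chunk length keeps the exponent at $1/2$ on informative grammars. To change the exponent, chunks must grow with the cache. If no critical component is informative, raw tokens already give loss $O(\log M/M)$.

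### 3.2 Informative grammars permit full-context quality with a square-root cache

**Theorem 2 (Near-exact prediction).** Fix an informative grammar and $a>0$. For large $N$, there is an online predictor with $R_N\le N^{-a}$ that uses $\tilde O(\sqrt N)$ bits and $\tilde O(N)$ total time. With a fixed number $r$ of levels and offset zero, $\tilde O(N^{1/(2\beta_r)})$ bits suffice. Every recurrent cache with $R_N\le1$ needs $\Omega(\sqrt N)$ bits.

| Levels of rewriting | Optimal loss with $M$ bits | Sufficient cache for $R_N\le N^{-a}$ |
|---|---|---|
| 0 | $M^{-1/2}$ | $N$ |
| 1 | $M^{-3/4}$ | $N^{2/3}$ |
| 2 | $M^{-7/8}$ | $N^{4/7}$ |
| Doubly logarithmic | $M^{-1}$ | $N^{1/2}$ |

Table 1: Rates for informative grammars, up to logarithmic factors.

The predictor makes $\tilde O(N)$ cache lookups. Even if each lookup attends to the entire cache, there are only $\tilde O(N^{3/2})$ attention pairs. One write per chunk gives $\tilde O(N^{5/3})$.

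**Proposition 3 (The hypothesis cannot be dropped).** For some grammar and some $a$, every recurrent cache with $R_N\le N^{-a}$ has $\Omega(N)$ bits.

## 4 THE PRUNED STACK MEMORY

A binary node $z\le t$ is *pending* at time $t$ if its first child is unfinished, that is, if $e(z+1)>t$. The stack holds the next label, then the second-child labels of the pending nodes, then the future roots.

We store a weighted graph whose paths spell possible stacks. It has a *top* vertex, vertices $(z,B)$ for a possibly pending node $z$ with first-child label $B$, and a *base* vertex. The base has a self-edge of weight one carrying the start label. Initially the top has a copy of that edge.

**Reading a token.** On token $x$ at time $t$, replace the top edges. For each old top edge with label $A$, target $v$ and weight $\omega$, apply each matching rule of probability $p$.

- For $A\to xB$, add $\omega p$ to the new top edge with label $B$ and target $v$.
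- For $A\to xBB'$, add $\omega p$ to the edge $(t,B)\to v$ with label $B'$. Give the new top edge to $(t,B)$ label $B$ and weight one.
- For $A\to x$, take each edge $v\to v'$, with label $B$ and weight $\omega'$. Add $\omega p\omega'$ to the new top edge with label $B$ and target $v'$.

**Predicting.** The base has *mass* one. The mass of any other vertex is the sum, over its outgoing edges, of weight times target mass. The *share* of an edge or vertex is the fraction of the top's mass carried by paths through it. The shares of the top edges give a law for the next label, and hence for the next token. We mix this law slightly with the uniform law.

**Rewriting.** Fix an inverse-polynomial threshold $\delta$. After each token, delete the top edges with share below $\delta$. When a block ends, delete the vertices created in that block whose share is below $\delta$, and recompute masses. The block's memory consists of its surviving vertices, their edges and masses, and the current top edges. Edges point backward in time, so earlier memories do not change.

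## 5 CONCLUSION

For informative context-free sources, rewriting raises the memory scaling exponent from $1/2$ to $1$, and no cache does better. It also preserves full-context quality with subquadratic attention. Ambiguity costs only polylogarithmic factors.

**Limitations and future work.** The grammar is fixed and known, and the constants and logarithmic powers depend on it. Theorem 1 takes $N\to\infty$ before $M$ grows. Our writer is sequential across blocks, and we do not show that a shallow network trained in parallel can represent or learn it. The bounds for $r$ levels assume boundaries independent of the text. The recurrent lower bound also covers adaptive boundaries.

## References

A. Abboud, A. Backurs, V. Vassilevska Williams. If the current clique algorithms are optimal, so is Valiant's parser. FOCS, 2015.

S. Abney, D. McAllester, F. Pereira. Relating probabilistic grammars and automata. ACL, 1999.

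D. Aldous. Asymptotic fringe distributions for general families of random trees. Annals of Applied Probability, 1991.

Anonymous. PAT: Bending parameter and context scaling curves through efficient context rewrites. Submission to ICLR 2027.

Z. Chen, O. Mayné i Comas, Z. Jin, D. Luo, M. Soljačić. L²M: Mutual information scaling law for long-context language modeling. arXiv:2503.04725, 2025.

A. Feinstein. A new basic theorem of information theory. IRE Transactions on Information Theory, 1954.

J. Gaitonde, F. Koehler, E. Mossel, J. Shin, A. Sly. A hierarchical language model with predictable scaling laws and provable benefits of reasoning. arXiv:2605.13687, 2026.

M. Hahn, J. Degen, R. Futrell. Modeling word and morpheme order in natural language as an efficient trade-off of memory and surprisal. Psychological Review, 2021.

J. Hewitt, M. Hahn, S. Ganguli, P. Liang, C. Manning. RNNs can generate bounded hierarchical languages with optimal memory. EMNLP, 2020.

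B. Lang. Deterministic techniques for efficient non-deterministic parsers. ICALP, 1974.

H. Lieberman, C. Hewitt. A real-time garbage collector based on the lifetimes of objects. Communications of the ACM, 1983.

R. Lyons, R. Pemantle, Y. Peres. Conceptual proofs of L log L criteria for mean behavior of branching processes. Annals of Probability, 1995.

F. Nowak, R. Cotterell. A fast algorithm for computing prefix probabilities. arXiv:2306.02303, 2023.

C. Pasti, A. Opedal, T. O'Donnell, R. Cotterell, T. Vieira. Prefix parsing is just parsing. arXiv:2604.21191, 2026.

B. Roark. Probabilistic top-down parsing and language modeling. Computational Linguistics, 2001.

V. Sharan, S. Kakade, P. Liang, G. Valiant. Prediction with a short memory. STOC, 2018.

A. Stolcke. An efficient probabilistic context-free parsing algorithm that computes prefix probabilities. Computational Linguistics, 1995.

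M. Tomita. Graph-structured stack and natural language parsing. ACL, 1988.

L. Valiant. General context-free recognition in less than cubic time. Journal of Computer and System Sciences, 1975.

## GUIDE TO THE APPENDIX

| Question | Appendix |
|---|---|
| How large are trees, and what do loops share? | A |
| Why do plausible parses agree? | B |
| Why is the pruned memory small and accurate? | C |
| Why does the upper bound cover every grammar? | D |
| Why can no cache do better? | E |

**Conventions.** There are $g$ labels, and $T_A$ is a random tree with root label $A$. Constants $c,C>0$ may change between uses. They depend only on the source and on the accuracy exponents $a,b$. Logarithms are natural and $N$ is large.

A label is *heavy* if it can reach a critical component. A critical component is *bottom* if it reaches no other critical component. Fix one *anchor* label in each critical component, with $\kappa_A>0$ if possible.

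We repeatedly use *freshness*: given the rules before node $t$ and the label $A_t$, the subtree at $t$ has the law of $T_{A_t}$ and is independent of the text after it.

## A Tree sizes and loop information have controlled tails

**Lemma A.1 (Tree sizes).** Put $\psi_A(\lambda)=1-\mathbb Ee^{-\lambda|T_A|}$ for $0<\lambda\le1$.

- Every component has spectral radius at most $1$. A critical component has a rule with both children inside it.
- For some $0<\theta\le1$, all labels satisfy $\psi_A\le C\lambda^\theta$. For labels reachable from a bottom component, $\theta=1/2$ works.
- Heavy labels satisfy $\psi_A\ge c\sqrt\lambda$.

**Proof: expand the root and apply a Perron vector.**

Conditioning on the first rule gives
$$\psi_A=(\Phi\psi)_A-\sum_{A\to xBB'}p\,\psi_B\psi_{B'}+(e^\lambda-1)(1-\psi_A).\tag{A.1}$$
The last term is $\Theta(\lambda)$. Also $\psi_A\ge c\psi_B$ whenever $A$ reaches $B$.

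Multiply (A.1) by a component's left Perron vector. A spectral radius above $1$ would give $\psi_A\le C\psi_A^2$. This is impossible, since $0<\psi_A\to0$ as $\lambda\to0$. If a critical component had no rule with two children inside it, its block would be stochastic and its trees infinite.

Let $\psi'$ be the largest value of $\psi$ among children outside the component, or zero if there are none. At radius $1$, the same multiplication gives $\psi_A^2=\Theta(\lambda+\psi')$. Below radius $1$, inverting the identity minus the block gives $\psi_A=O(\lambda+\psi')$. Induction over the components proves the bounds. □

**The loop law.** Let $\rho$ be the right Perron vector of a critical block. Step from $A$ through a rule of probability $p$ to a specified child $B$ in the component with probability $p\rho_B/\rho_A$. This is a finite irreducible Markov chain. On a path returning to $A$, the factors of $\rho$ cancel. Loop weights therefore sum to one, path lengths have exponential tails, and side trees are independent given the path.

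By freshness, the expected number of $h$-loop sequences that start at a given $A$-node and have some property equals the probability that $h$ independent loops have it.

**Lemma A.2 (Loop estimates).** Fix a label in a critical component. Let $\sigma$ record the rules and chosen children on the paths of $h\ge1$ loops. Write $p$ for the relevant laws and $\iota=\log\frac{p(U_h,V_h)}{p(U_h)p(V_h)}$.

**(a)** For $y\ge1$, $\Pr(|U_h|+|V_h|>y)\le Chy^{-\theta}$ and $\Pr(|V_h|\le y)\le e^{1-ch/\sqrt y}$.

**(b)** $\mathbb E(\log p(\sigma))^2\le Ch^2$, the limit $\kappa$ exists, and
$$\kappa h\le J(h)\le\kappa h+H(|U_h|)+H(|V_h|)\le\kappa h+C\log(h+1).$$

**(c)** If $\kappa>0$, then $\Pr(\iota\ge\kappa h/2)\ge c$.

**Proof: bound the lengths, then reveal them.**

*Lengths.* The function $1-e^{-\lambda y}$ is subadditive in $y$, and the expected path length is $O(h)$. Lemma A.1 with $\lambda=1/y$ gives the first tail. A loop has a heavy right side tree with positive probability. Hence $\mathbb Ee^{-|V_h|/y}\le(1-c/\sqrt y)^h$, which gives the second.

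Any nonnegative integer variable $Y$ obeying the first tail bound has
$$H(Y)\le1+2\,\mathbb E\log(1+Y)\le C\log(h+1).\tag{A.2}$$

*Information.* The quantity $-\log p(\sigma)$ is at most $C$ times the path length, which gives the second moment. The words are independent given $\sigma$, so $J(h)\le H(\sigma)<\infty$. Data processing makes $J$ subadditive, so $\kappa=\inf_hJ(h)/h$.

Split $kh$ loops into $k$ groups and reveal the lengths of each group's two words. This gives
$$kJ(h)\le J(kh)+kH(|U_h|)+kH(|V_h|).$$
Divide by $k$ and let $k\to\infty$.

*Density.* Conditional independence gives
$$\mathbb E[e^{\iota}p(\sigma)]=\sum_{u,v}p(u,v)\sum_\sigma p(\sigma\mid u)\,p(\sigma\mid v)\le1 .$$
Thus $\Pr(\iota+\log p(\sigma)>y)\le e^{-y}$, and $\mathbb E(\iota^+)^2\le Ch^2$. Since $\mathbb E\iota^+\ge\kappa h$, the Paley–Zygmund inequality proves (c). □

**Example A.3 (Noisy brackets).** For $i,j\in\{0,1\}$, take $B_i\to\,)_i$ with probability $1/2$ and $B_i\to(_j\,B_jB_i$ with probability $1/4$. This grammar is critical. Both $U_h$ and $V_h$ determine the types of the brackets open across the hole. That sequence has entropy $\Omega(h)$, so $\kappa>0$.

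Choose $h$ with $J(h)>H(|U_h|)+H(|V_h|)$. Now replace each token by a uniform symbol with probability $\xi$. The length laws are unchanged, and mutual information is lower semicontinuous. The strict inequality therefore persists for small $\xi$, and Lemma A.2(b) gives $\kappa>0$.

## B Long-range information makes ambiguity local

Appendices B and C use a slightly more general source.

- The grammar is informative.
- Root labels are emitted by a fixed finite probabilistic automaton.
- From every automaton state, some heavy label can eventually be emitted.

Independent documents are the one-state case.

A node is *enclosed* in an interval $I$ if its span lies in $I$. A position of $I$ is *exposed* if it has no enclosed parent. Every other position descends from an exposed, enclosed node. Fix $b>0$.

**Lemma B.1 (Typical shape).** With probability at least $1-N^{-b}$, the following hold.

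- **(S1)** Each chain of last children starting in $[1,N]$ has at most $\ell=C\log N$ nodes.
- **(S2)** For $1\le d\le N$, each node in $[1,N]$ has at most $Cd^C\log N$ descendants within $d$ generations.
- **(S3)** Each interval of length $K$ in $[1,N]$ has at most $C\sqrt K\log N$ exposed positions.

**Proof: use exponential moments and a union bound.**

*Last children.* Their labels form a finite Markov chain that is absorbed almost surely. Its length has an exponential tail, which gives (S1).

*Descendants.* Let $\Gamma=\sum_{j=0}^d\|\Phi^j\|_\infty=O(d^g)$ and $\eta=1/(9\Gamma)$. Let $Y_k$ count the nodes in the first $k$ generations of $T_A$, and put $y_k(A)=\mathbb Ee^{\eta^2Y_k}-1$. Then $y_0=0$. While $\|y_k\|_\infty\le\eta$, expanding the root gives
$$y_{k+1}\le\Phi y_k+9\eta^2\mathbf 1 .$$
By induction, $\|y_{d+1}\|_\infty\le9\eta^2\Gamma=\eta$. Markov's inequality gives (S2).

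*Long paths have large side trees.* Count the downward paths of $k$ edges from a given node whose left side trees have total size at most $K$. Their expected number is at most $e$ times the total path weight, where each left side tree with label $B$ contributes a factor $1-\psi_B(1/K)$.

Inside a critical component, use the Markov chain of Appendix A. In any $g+1$ steps it passes a heavy left sibling with probability at least $c$. Thus $k'$ steps have total weight at most $Ce^{-ck'/\sqrt K}$. Other components give geometric decay. A path visits at most $g$ components, so the expected count is at most $Ck^ge^{-ck/\sqrt K}$.

The same argument applies to right side trees. Similarly, $k$ consecutive root trees have total size at most $K$ with probability at most $Ce^{-ck/\sqrt K}$. Take $k=\lceil C\sqrt K\log N\rceil$ and exclude these events for all $K\le N$ and all starting points in $[1,N]$.

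*Count exposed positions.* Apart from the first position of $I$, there are three kinds.

1. Roots. The trees of all but the last lie in $I$.
2. Children of unenclosed nodes of $I$. Those nodes form a path whose left side trees lie in $I$.
3. Nodes whose parent precedes $I$. They are roots of successive right side trees on the path to the first position of $I$. All but the last of these trees lie in $I$.

Each kind has $O(k)$ members. □

Consider nonempty intervals $[i,i']$ and $[j',j]$ in $[1,N]$ with a nonempty gap between them. Call them *linked* if some span contains the gap and lies in $[i,j]$.

**Lemma B.2 (Text certifies finished phrases).** There are a set $\mathcal S$ of pairs of nonempty words and a number $D=O(\log^3N)$ such that the following hold with probability at least $1-N^{-b}$.

- **(C1)** Any two such intervals that spell a pair in $\mathcal S$ are linked.
- **(C2)** Every downward path of $D$ edges in $[1,N]$ contains a node $z$ and a lower, nonfinal node $z'$ for which $[z,z'-1]$ and $[e(z')+1,e(z)]$ spell a pair in $\mathcal S$.

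**Proof: unlinked passages are nearly independent, while loops are not.**

*Separate unlinked intervals.* We claim that an unlinked pair has one of three witnesses:

1. a root in $(i',j']$;
2. a span that contains $[j',j]$ and starts after $i'$;
3. a span that contains $[i,i']$ and ends before $j'$.

Suppose there is no such root, and let $w$ be the lowest node whose span contains $[i',j']$. Since the pair is unlinked, $w<i$ or $e(w)>j$.

If $w<i'$, its first child's span contains $i'$ and its second child's span contains $j'$. Then $w<i$ gives witness 3, and $e(w)>j$ gives witness 2.

If $w=i'$, then $e(w)>j$. Consider the child whose span contains $j'$. If that span reaches $j$, it is witness 2. Otherwise the child is a first child, so its span starts at $i'+1$ and links the pair. This proves the claim.

*Dominate by product laws.* Fix the four endpoints and the witness's type and position. Also fix its automaton state for type 1, its label for type 2, or its label and end for type 3. By freshness, the probability that this witness occurs and the intervals spell $(u,v)$ is a product $\mu(u)\nu(v)$ of subprobability laws.

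There are $O(N^6)$ choices. The expected number of unlinked pairs spelling $(u,v)$ therefore satisfies
$$\Lambda(u,v)\le\sum_{k\le N^7}\mu_k(u)\nu_k(v).\tag{B.1}$$

*Define the test.* Choose $h=\Theta(\log N)$ with $\kappa_Ah/2\ge(b+24)\log N$ for every anchor $A$. Let $p_A$ be the law of $(U_h,V_h)$ at $A$. Put a pair of nonempty words in $\mathcal S$ when
$$p_A(u,v)\ge N^{b+1}\Lambda(u,v)\quad\text{for some anchor }A.$$
Summing $\Lambda$ over $\mathcal S$ shows that (C1) fails with probability at most $gN^{-b-1}$.

*Loops pass with constant probability.* Draw $(U,V)\sim p_A$. By Markov's inequality, with probability at least $1-2/N$ every $k$ satisfies $\mu_k(U)\le N^8p_A(U)$ and $\nu_k(V)\le N^8p_A(V)$. Then (B.1) gives
$$\Lambda(U,V)\le N^{23}p_A(U)p_A(V).$$
By Lemma A.2, $\iota\ge(b+24)\log N$ with probability at least $c$, and $V$ is empty with probability $o(1)$. Hence $(U,V)\in\mathcal S$ with probability at least $c/2$.

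*Cover every path.* For some $k=O(\log N)$, $k$ independent groups of $h$ loops all fail with probability at most $N^{-b-2}$. By the loop law, the probability that some node in $[1,N]$ starts such a failing sequence is at most $N^{-b-1}$.

Deleting the anchors from $\Phi$ leaves spectral radius below $1$. So, except with probability $N^{-b-1}$, every path of $C\log N$ nodes in $[1,N]$ meets an anchor. For a suitable $D=O(kh\log N)$, a path of $D$ edges then meets one anchor label $kh+1$ times before its final node. One of the resulting $k$ groups passes the test. □

A *parse* of a prefix lists its rules and automaton transitions, including the transition for the next root if a tree has just ended. Call it *good* if it extends to an infinite forest satisfying (S1)–(S3), (C1) and (C2). Let $E_T(I)$ be the set of positions exposed in $I$ under parse $T$.

**Theorem B.3 (Good parses agree on what is finished).**

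- $T$ is a good parse of a prefix of length $t\le N$.
- $I$ is an interval in $[1,t]$.

With $T'$ ranging over all good parses of the same prefix,
$$\Big|\bigcup_{T'}E_{T'}(I)\Big|\le|E_T(I)|\,\log^CN .$$

**Proof: find a certificate in one parse and apply it in the other.**

Suppose that position $s$ lies at least $D$ generations below an enclosed node of $T$. Apply (C2) to the last $D$ edges of the path to $s$. This gives two intervals in $I$ that spell a pair in $\mathcal S$, with $s$ in their gap but not at its start.

The parse $T'$ has the same text on these intervals. By (C1), it has an enclosed node whose span contains the gap. The position $s$ is a proper descendant of this node, so $s\notin E_{T'}(I)$.

Every member of the union therefore lies fewer than $D$ generations below a member of $E_T(I)$ in $T$. Apply (S2). □

**Corollary B.4 (Few nodes can be pending).** Fix a prefix of length $t\le N$.

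**(a)** At most $\sqrt K\log^CN$ of its last $K$ positions are pending in some good parse.

**(b)** At most $\log^CN$ positions are the latest pending node in some good parse.

**Proof: compare every good parse with a fixed one.**

Fix a good parse $T$; if none exists, there is nothing to prove. A pending node in $(t-K,t]$ is exposed there. Theorem B.3 and (S3) give (a).

For (b), let $z<t$ be the latest pending node in a good parse $T'$, and put $I=[z+1,t]$. In $T'$, the unenclosed nodes of $I$ form a path from $z+1$. None is pending, so this path is a chain of last children. Hence $|E_{T'}(I)|\le2\ell+1$. Theorem B.3, with the parses exchanged, gives $|E_T(I)|\le\log^CN$.

View $T$ as a graph, adding edges between consecutive roots. The first exposed position of $I$ is $z+1$. After an exposed position $s$, the next is its child $s+1$ if $s$ is unenclosed, and $e(s)+1$ otherwise. By (S1), either is within distance $\ell+2$ of $s$. The last exposed position is within distance $\ell$ of $t$.

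Thus $z+1$ is within distance $d=\log^CN$ of $t$ in this fixed graph. Every such position lies within $d$ generations below one of $O(d)$ nearby ancestors or roots. By (S2), there are polylogarithmically many. □

## C Threshold pruning is accurate and leaves a small cache

For automaton-generated roots, use one base vertex of mass one per state, with the transitions as edges. Initially the top has copies of the initial state's transitions.

**Proposition C.1 (Guarantee for the pruned stack memory).**

- The source satisfies the assumptions of Appendix B.
- The block schedule has $r\le\log N$ levels, and $a>0$ is fixed.

The predictor of Section 4 can be run for $N$ tokens with $m_j\le\sqrt{K_j}\log^CN$, in time $N\log^CN$, so that
$$\mathbb E\log^+\frac{P(X_{1:N})}{Q(X_{1:N})}\le N^{-a}.$$

**Proof: little mass is deleted, and each survivor has a good parse.**

*Interpret the graph.* A parse determines a path from the top to a base vertex. This path lists its next label, its pending nodes and its automaton state. The three update rules preserve the following invariant: a path's weight is the total probability of the surviving parses with that path. Deleting an edge or vertex removes exactly the parses that use it.

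*Control rounding.* Weights are sums of products of nonnegative numbers. Each product combines factors covering disjoint ranges of positions, so each term undergoes polynomially many roundings. Nonzero values lie between $c^N$ and $C^N$. Floating-point numbers of $O(\log N)$ bits therefore give any prescribed inverse-polynomial relative error. We store the rule probabilities to this precision. In particular, deleted items have true share at most $2\delta$, and retained items have true share at least $\delta/2$ when tested.

*Bound the deleted mass.* Set $\delta=N^{-2a-8}$ and $b=3a+11$. First run the algorithm without size limits. For a prefix $y$ of length $t$, let $Z_t^-(y)$ and $Z_t(y)$ be the exact surviving mass before and after that step's deletions. At most $CN$ items are deleted per step, so
$$Z_t\ge(1-CN\delta)Z_t^-,\qquad\sum_xZ_{t+1}^-(yx)=Z_t(y),\qquad Z_t(y)\le P(y).$$
With $\eta=CN^2\delta$, it follows that $\mathbb E[1-Z_t/P]\le\eta$ for each $t$.

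The true parse is bad with probability at most $2N^{-b}$. Markov's inequality and a union bound now give an event of probability $1-O(N^{-a-2})$ on which, for all $t\le N$,
$$Z_t\ge(1-\sqrt\eta)P(X_{1:t}),\qquad\Pr(\text{bad parse}\mid X_{1:t})\le\delta/8.\tag{C.1}$$

*Count survivors.* Under (C.1), an item that passes a pruning test has mass at least $\delta P(X_{1:t})/4$. Some good parse must use it.

Corollary B.4(b) leaves $\log^CN$ top edges. A new vertex points only to targets of the previous top edges, so it also has $\log^CN$ outgoing edges. Corollary B.4(a) leaves $\sqrt{K_j}\log^CN$ vertices in a rewritten level-$j$ block.

Impose these bounds as limits. If a limit is exceeded or no mass survives, predict uniformly from then on. Neither happens under (C.1).

*Bound the loss.* The exact unsmoothed predictions multiply to $\prod_tZ_t^-/Z_{t-1}\ge Z_N$. Give the uniform law mixing weight $\eta$. Under (C.1), $\log(P/Q)\le C(\sqrt\eta+N\eta)$. On every text, $\log(P/Q)\le N\log(|\Sigma|/\eta)$. The expectation of the positive part is therefore at most $N^{-a}$.

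*Count work.* Each token needs polylogarithmically many dictionary operations. A block rewrite computes path weights from newest vertex to oldest, then masses from oldest to newest. Each level handles each stored edge a constant number of times.

The graph for the unfinished first-level block can be recomputed from its tokens and the earlier memories, as the cache model requires. For the time bound we store it instead, at a polylogarithmic factor in space. □

**Choosing the schedule.** Let $K_1$ be a power of two. For $j\ge1$, let $K_{j+1}$ be the largest power of two not exceeding $K_1\sqrt{K_j}$. These lengths are nested, and induction gives
$$K_1^{2\beta_r}/4\le K_{r+1}\le K_1^2,\qquad\sum_{j=0}^rm_jK_{j+1}/K_j\le(r+1)K_1\log^CN.\tag{C.2}$$

Take the least $K_1$ with $K_1^{2\beta_r}\ge4N$ and offset zero. This proves the upper bounds of Theorem 2, with $r=\lceil\log_2\log_2N\rceil$ for the square-root bound.

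## D Every grammar reduces to its bottom components

Assume first that there is a critical component, so the start label is heavy. Call a node *inner* if a proper ancestor has its label in a bottom component. An *entry* is a non-inner node whose own label is in a bottom component.

**Lemma D.1 (Almost all nodes are inner).** In expectation, $[1,N]$ contains $O(\sqrt N)$ non-inner nodes and at least $cN$ nodes labelled by bottom anchors.

**Proof: each entry risks a very large tree.**

Entry trees are disjoint and fresh. By Lemma A.1, more than $k$ entries occur in $[1,N]$ with probability at most $e(1-c/\sqrt N)^k$. Their expected number is $O(\sqrt N)$.

Given the past, a heavy non-inner node has probability at least $c$ of being followed by an entry within $O(1)$ positions, counting itself. Every other non-inner node lies in a tree with a non-heavy root label, attached to a heavy non-inner node. Such trees have bounded expected size. This proves the first claim.

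Every inner node is an anchor, or descends from an entry or bottom anchor along a path with no further anchor. Each node has boundedly many such descendants in expectation. This proves the second claim. □

**A source seen from a typical node.** Fix a bottom component $\mathcal C$ and restrict to the labels reachable from it. There is a positive probability vector $\pi$ with $\pi\Phi=\pi$. To obtain it, extend the left Perron vector of $\mathcal C$ to the lower labels $L$ by $\pi_L=\pi_{\mathcal C}\Phi_{\mathcal CL}(\mathrm{Id}-\Phi_{LL})^{-1}$, then normalize.

Give node $1$ a label drawn from $\pi$ and grow its ancestors. From label $B$, choose a parent label $A$, a rule of probability $p$ and a child slot carrying $B$ with probability $\pi_Ap/\pi_B$. Attach independent trees at node $1$ and at all side children. The upward chain eventually enters $\mathcal C$ and is irreducible there. Its excursions between anchors are independent loops, because the factors of $\pi$ cancel.

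Let $P_{\mathcal C}$ be the law of the text from node $1$ onward. Its root labels are the label of node $1$ and then the successive right siblings above it. Summing out steps with no right sibling gives a finite automaton for these labels. Thus Proposition C.1 applies to $P_{\mathcal C}$ when $\mathcal C$ is informative.

**Lemma D.2 (Cost of starting in the middle).**

- For $k\ge2$, let $I_s=[s,s+k-1]$, and let $z_s$ be the lowest node whose span contains $I_s$.
- Let $\mathcal E_s$ be the event that $z_s$ exists and its label is reachable from $\mathcal C$.

If $\kappa$ is the rate of the anchor of $\mathcal C$, then for every word $y'$ of length $k$,
$$\sum_{s\le N}\Pr(\mathcal E_s,\,X_{I_s}=y')\le CN\,P_{\mathcal C}(y').\tag{D.1}$$
Moreover,
$$\sum_{s\le N}\mathbb E\Big[\mathbf 1_{\mathcal E_s}\log^+\frac{P(X_{I_s}\mid X_{<s})}{P_{\mathcal C}(X_{I_s})}\Big]\le CN(1+\kappa\sqrt k)\log k.\tag{D.2}$$

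**Proof: count each interval from the node that covers it.**

*Compare the laws.* Let $w_A(y,y')$ be the probability that $T_A$ begins with $yy'$ and that its root is the lowest node covering $y'$. By freshness,
$$\sum_{s\le N}\Pr\big(A_{z_s}=A,\ X_{[z_s,s)}=y,\ X_{I_s}=y'\big)\le Nw_A(y,y').$$
In the tree grown upward, let $(A,Y,Y')$ be the corresponding triple for $[1,k]$. The upward probabilities telescope, so this triple has law $\pi_Aw_A(y,y')$. Summing over $A$ and $y$ proves (D.1).

*Remove the earlier text.* Given $X_{<s}$, $z_s$ and its label, the block has law $w_A(\cdot\mid y)$, the normalization of $w_A(y,\cdot)$. The ratio $P(X_{I_s}\mid X_{<s})/w_A(X_{I_s}\mid y)$ has conditional mean at most one. So its $\log^+$ has mean at most one.

The logarithm of $w_A(y'\mid y)/P_{\mathcal C}(y')$ is the information density of $(A,Y)$ and $Y'$. Its negative part has mean at most one. The left side of (D.2) is therefore at most $CN(1+I(A,Y;Y'))$.

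*Bound the information.* Go up from node $1$ to the first anchor, then through $h=\lceil C\sqrt k\log k\rceil$ more loops. Split the resulting node's text into the part $F^-$ before position $1$ and the remainder $F^+$. The initial path has finite entropy, and its two sides are independent given that path. Hence $I(F^-;F^+)\le J(h)+O(1)$.

By Lemma A.2(a), the event $\mathcal G=\{|F^+|\ge k\}$ fails with probability at most $1/k$. On $\mathcal G$, the word $Y'$ is a prefix of $F^+$ and $Y$ is a suffix of $F^-$. Let $W=(A,|Y|)$ on $\mathcal G$ and $W=\bot$ otherwise. The length $|F^-|$ obeys the first tail bound of Lemma A.2(a), by the same proof. Thus (A.2) gives $H(W)=O(\log k)$.

Conditioning on whether $\mathcal G$ holds gives
$$I(A,Y;Y')\le\log2+\Pr(\mathcal G^c)\,k\log|\Sigma|+I(F^-;F^+)+H(W).$$
By Lemma A.2(b), this is at most $\kappa h+O(\log k)$. □

**Proof of Theorem 1(a): mix one predictor per bottom component.**

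*Choose the predictors.* It suffices to treat $r\le\lceil\log_2\log_2M\rceil$, since further levels change $M^{-\beta_r}$ by a bounded factor. Use schedule (C.2), with horizon $n=K_{r+1}$. Within each context, run the following predictors:

- the uniform predictor;
- for each informative bottom component, Proposition C.1 for $P_{\mathcal C}$, with horizon $n$ and $a=1$;
- for each other bottom component, $P_{\mathcal C}$ restarted on each chunk of $K_1$ tokens.

Take their Bayesian mixture with equal prior weights. Store the weights in each memory to relative error $n^{-2}$, using $O(\log n)$ bits. On each context, the mixture's loss exceeds that of its best member by $O(1)$. The cache fits in $M$ bits for some $K_1\ge M/\log^CM$.

*Sum the losses.* By Lemma D.1, an expected $O(\sqrt N)$ contexts are incomplete or contain a non-inner node. Each costs $O(n)$ by comparison with the uniform predictor. Their total is $o(N)$ at fixed $M$.

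Every other context lies in a single entry tree. Compare it with that component's predictor. Independently of the text, each position starts a context with probability $1/n$ and a chunk with probability $1/K_1$.

For informative components, apply (D.2) with $k=n$, and use (D.1) to transfer the guarantee of Proposition C.1. For other components, apply (D.2) with $k=K_1$ and $\kappa=0$. This gives
$$\limsup_N\frac{R_N}N\le\frac{C\log n}{\sqrt n}+\frac{C\log K_1}{K_1}\le CK_1^{-\beta_r}\log M .$$
If no bottom component is informative, take $r=0$ and $K_1=\Theta(M)$. Only the second term remains.

*No critical component.* Now $\Gamma$ in Lemma B.1 is bounded in $d$, so document length has an exponential moment. Use $r=0$ and predict each context by its marginal law. The excess loss is the information between the context and its past. This is at most the entropy of the rest of the current document, which is at most $C$ times one plus its expected length. These expected lengths sum to $O(N)$ over starting positions, because document length has a finite second moment. Hence $\varepsilon_0(M)=O(1/M)$. □

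## E Informative grammars force matching memory costs

**Lemma E.1 (Each block carries square-root new information).** For an informative grammar, put
$$\Delta_s=I\big(X_{(s,s+K]};X_{(s-K,s]}\mid X_{\le s-K}\big).$$
There are constants $c_0,K_*>0$ such that, for $K_*\le K\le c_0N$,
$$\sum_{s=K}^{N-K}\Delta_s\ge c_0N\sqrt K .$$

**Proof: reveal the positions of loops around the boundary.**

*Condition on the positions.* Let $h=\lfloor c_1\sqrt K\rfloor$ for a small constant $c_1$. Suppose $A_s$ is a bottom anchor $A$ and $s$ has an $h$-th proper ancestor $z$ with that label. Put
$$l=s-z,\qquad l_0=e(s)-s+1,\qquad l'=e(z)-e(s).$$
If all three are at most $K/3$, let $W_s=(A,l,l_0,l')$. In all other cases let $W_s=\bot$. Then $H(W_s)=O(\log K)$, and freshness gives
$$\Pr\big(W_s=(A,l,l_0,l')\big)=\Pr(A_{s-l}=A)\,\Pr(|U_h|=l,|V_h|=l')\,\Pr(|T_A|=l_0).$$

Given this value, the two blocks contain $U_h$ and $V_h$ at known positions. These words have their loop law conditioned on their lengths, and they are independent of $X_{\le s-K}$. Let $j_A(l,l')$ be their mutual information under that law. Then
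$$\Delta_s\ge\mathbb E[j_A(l,l');\,W_s\ne\bot]-O(\log K).$$

*Discard long loops.* By Lemma A.2(b), $\mathbb Ej_A(|U_h|,|V_h|)\ge\kappa_Ah-O(\log K)$. The words remain independent given $\sigma$ and their lengths, so
$$j_A(l,l')\le H(\sigma\mid l,l')\le\mathbb E[-\log p(\sigma)\mid l,l'].$$
Lemma A.2(a), with $\theta=1/2$, shows that a length exceeds $K/3$ with probability $O(c_1)$. By Cauchy–Schwarz, such lengths contribute $O(h\sqrt{c_1})$. For small $c_1$ and large $K$, the remaining contribution is at least $\kappa_Ah/2$. Also $\Pr(|T_A|\le K/3)\ge1/2$.

*Sum over positions.* By Lemma D.1, $[K,N-2K]$ contains $\Omega(N)$ bottom anchors $z$ in expectation when $K/N$ is small. Each corresponding $s=z+l$ lies in $[K,N-K]$. The sum is thus at least $cNh-O(N\log K)$. □

**Proof of Theorem 1(b) and the lower bound in Theorem 2: find a level that stores too little.**

*Convert missing bits into loss.* Suppose the cache at time $s$ is determined by $X_{\le s-K}$ and $m$ further bits. The expected loss on the next $K$ tokens is at least their entropy given the cache. Their excess loss is therefore at least $\Delta_s-m$.

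Expected excess losses of individual tokens are nonnegative. If the supposition holds on a uniformly random residue class modulo $K$, independent of the text, Lemma E.1 gives
$$R_N\ge\frac NK\big(c_0\sqrt K-m\big).\tag{E.1}$$

*Recurrent caches.* Take $m=M$. The choice $K=\lceil(2M/c_0)^2\rceil$ gives $\varepsilon_{\rm rec}(M)\ge c/M$. The choice $K=\lfloor c_0N\rfloor$ shows that $R_N\le1$ requires $M\ge c\sqrt N$.

*Caches with $r$ levels.* Put $c_2=\min(1,c_0/2,K_*^{-1/2})$. Let $j$ be the first level with $m_j<c_2\sqrt{K_j}$. Then $1\le j\le r+1$, because $m_0\ge1$ and $m_{r+1}=0$.

At a level-$j$ boundary, the cache is determined by the older memories and the new $m_j$ bits. If $K_j\ge K_*$, (E.1) gives $R_N/N\ge c/\sqrt{K_j}$.

If $K_j<K_*$, then $m_j=0$, so the cache carries no information at any level-$j$ boundary. Apply (E.1) with $m=0$ and a multiple of $K_j$ in $[K_*,2K_*]$. This gives the same bound with another constant.

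Each level $i<j$ satisfies
$$M\ge m_iK_{i+1}/K_i\ge c_2K_{i+1}/\sqrt{K_i}.$$
Starting from $K_0=1$, this recursion gives $K_j\le(M/c_2)^{2\beta_r}$. Hence $R_N/N\ge cM^{-\beta_r}$. For $r=1$ and fixed $K_1$, it gives $K_j=O(M)$, and thus loss $\Omega(M^{-1/2})$. □

**Proof of Proposition 3: hide one short dependency in a random passage.**

*Define the grammar.* We use general rules, which can be converted as in Section 3. Take $S\to\mathtt{@}\,WB$. The rules $B\to0B0$ and $B\to1B1$ have probability $1/4$ each, and $B\to W\mathtt{\#}$ has probability $1/2$. For each bit $x$, the rules $W\to x\mid xW\mid xWW$ have probability $1/6$ each.

Given its length, the word generated by $W$ is uniform. The asymptotics of Motzkin numbers give $\Pr(|T_W|=i)\ge ci^{-3/2}$ for all $i\ge1$.

A document is $\mathtt{@}\,y\,\mathtt{\#}\,u^{\rm rev}$, where $y=wuw'$ and $w,w'$ are nonempty. Put $n=\lfloor N/2\rfloor$ and $k=\lceil4\log_2n\rceil$. The first document has $|y|=n$ with probability at least $n^{-C}$, and $y$ is then uniform.

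*Decode the passage.* Let $y^\circ$ be $y$ without its first and last bits, and let $v\in\{0,1\}^k$. After $\mathtt{@}\,y\,\mathtt{\#}$, the continuation $v^{\rm rev}\,\mathtt{@}$ has probability at least $n^{-C}$ if $v$ occurs in $y^\circ$. Otherwise it has probability zero.

Suppose $R_N\le N^{-a}$ for a sufficiently large constant $a$. By Markov's and Pinsker's inequalities, for at least $3/4$ of all $y$ the predictor gives these probabilities to within $n^{-C}/3$. For those $y$, its cache determines the set of length-$k$ substrings of $y^\circ$.

For all but an $o(1)$ fraction of $y$, no substring of length $k-1$ repeats. The set then determines $y^\circ$ by joining overlaps. The cache therefore takes at least $2^{n-3}$ values. □
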